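# Pure Shuffled Differential Privacy over Kernel Densities at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private release of a kernel density function whose data points are held by $n$ separate users. For the Gaussian kernel on $\mathbb R^d$, Wagner (ICLR 2025) gave a shuffled $(\varepsilon,\delta)$-DP protocol with error $O(\sqrt{\log(1/\delta)}/(\varepsilon n))$. Under pure DP its error grows to $O(1/\sqrt{\varepsilon n})$.

Our main result is a polynomial-time, **pure** shuffled DP protocol with error $O(\sqrt{d\log (2d)}/(\varepsilon n))$. The bound holds on all of $\mathbb R^d$, with no dependence on the diameter of the data and no factor of $\log n$. We prove a matching lower bound in the central model. For large $n$, the optimal error in both models is therefore
$$\Theta\left(\frac{\sqrt{\min\{d\log(2d),\ \log(1/\delta)\}}}{\varepsilon n}\right).$$
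For constant $\varepsilon$, our protocol also reduces the communication of the earlier one by a factor of $\tilde\Omega(n)$.

## 1 Introduction

A kernel density estimate (KDE) summarizes a dataset by its average similarity to a query point. Once released with differential privacy (DP), it can be evaluated any number of times at no further privacy cost. When the data is held by end users, one would like to release it without a trusted curator. The *shuffled* model (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019) makes this possible using only a channel that anonymizes messages.

Wagner (2025) introduced KDE in this model and reduced it to binary summation. For the Gaussian kernel, that protocol attains any error $\alpha\gtrsim\sqrt{\log(1/\delta)}/(\varepsilon n)$ by composing about $1/\alpha^2$ summations, one per random feature. This has two costs. Every user takes part in every summation. Moreover, when $\delta=0$ the privacy losses add up linearly, and the error degrades to $1/\sqrt{\varepsilon n}$. Random feature mechanisms in the central model degrade in the same way.

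In this work we analyze all features jointly. We show that the price of pure DP is a factor depending only on the dimension, and we determine that factor.

**Our results.** Our main theorem (Theorem 3.4) is a pure shuffled DP protocol for Gaussian KDE with error $O(\sqrt{d\log(2d)}/(\varepsilon n))$. Error $\alpha$ thus needs $O(\sqrt{d\log(2d)}/(\varepsilon\alpha))$ users, compared with $O(1/(\varepsilon\alpha^2))$ before. To our knowledge, the bound is new even for a central curator with unlimited time. It also improves the $(\varepsilon,\delta)$ bound whenever $\log(1/\delta)\gg d\log(2d)$.

Theorem 3.5 shows that the factor $\sqrt{d\log d}$, including its logarithm, is necessary once $\varepsilon n\ge d^{2d}$. For smaller $n$, our upper and lower bounds differ by at most $O(\sqrt{\log(2d)})$. The table compares the results for $\varepsilon\le1$, omitting constants.

| Reference | Model | Privacy | Smallest error $\alpha$ | Messages per user |
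|---|---|---|---|---|
| Wagner et al. (2023) | central | pure | $1/\sqrt{\varepsilon n}$ | n/a |
| Wagner et al. (2023), bounded data | central | pure | $(\log n)^{O(d)}/(\varepsilon n)$ | n/a |
| Wagner (2025) | shuffled | $(\varepsilon,\delta)$ | $\sqrt{\log(1/\delta)}/(\varepsilon n)$ | $\tilde O(1/\alpha^2)$ |
| Wagner (2025) | shuffled | pure | $1/\sqrt{\varepsilon n}$ | $\tilde O(1/(\varepsilon\alpha^4))$ |
| **Theorem 3.4(a)** | shuffled | pure | $\sqrt{\min\{d\log(2d),\varepsilon n\}}/(\varepsilon n)$ | $\tilde O(1/(\varepsilon^2n\alpha^2))$ |
| Theorem 3.4(b) | shuffled | $(\varepsilon,\delta)$ | $\sqrt{\log(2/\delta)}/(\varepsilon n)$ | $\tilde O(1/(n\alpha^2))$ |

The same protocol improves the general-kernel theorem of Wagner (2025), in both error and communication (Theorem 3.3).

## 2 Background and Preliminaries

### 2.1 Central and Shuffled DP

Two datasets of $n$ records are *neighbors* if one is obtained from the other by replacing a record. A mechanism $M$ is $(\varepsilon,\delta)$-DP if
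$$\Pr[M(X)\in\mathcal T]\le e^\varepsilon\Pr[M(X')\in\mathcal T]+\delta$$
for all neighbors $X,X'$ and events $\mathcal T$. The case $\delta=0$ is *pure* DP (Dwork et al., 2006). Iterating the definition, datasets that differ in at most $r$ records satisfy
$$\Pr[M(X)\in\mathcal T]\le e^{r\varepsilon}\big(\Pr[M(X')\in\mathcal T]+\delta/\varepsilon\big).\tag{1}$$

In the *central* model, $M$ sees the whole dataset. In the *shuffled* model, all users apply the same randomizer to their own records. An untrusted analyzer receives the resulting messages in random order, and this view must be DP. Wagner (2025) calls this the communication-threat model. Public randomness is allowed, and our protocols are private for every value of it.

Running times count real arithmetic, elementary functions and exact samples from standard one-dimensional distributions at unit cost.

### 2.2 Private Kernel Density Estimation

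For a kernel $\mathbf k$ and a dataset $X=(x_1,\dots,x_n)$, let $KDE_X(y)=\frac1n\sum_i\mathbf k(x_i,y)$. The Gaussian kernel is $\mathbf k(x,y)=e^{-\|x-y\|_2^2}$.

**Definition 2.1** (locality sensitive quantization; Wagner et al., 2023). A kernel is *$\beta$-approximate $(Q,R,S)$-LSQable* if there is a random pair of maps $f,g:\mathbb R^d\to[-R,R]^Q$, whose values have at most $S$ nonzero coordinates, such that $|\mathbf k(x,y)-\mathbb E[f(x)^Tg(y)]|\le\beta$ for all $x,y$.

Random Fourier features (Rahimi & Recht, 2007) give the Gaussian kernel this property with $\beta=0$ and $(Q,R,S)=(1,\sqrt2,1)$.

### 2.3 Additional Related Work

Backurs et al. (2024), Wagner (2026) and Mahabadi et al. (2026) speed up central pure DP KDE, reaching query time $\tilde O(d+1/\alpha^2)$. These works concern running time and do not improve the $1/\sqrt{\varepsilon n}$ error rate. For data of bounded diameter $\Delta$, one can apply general linear query mechanisms (Hardt & Talwar, 2010; Nikolov et al., 2013) to a net. This gives a central $1/(\varepsilon n)$ rate up to factors polynomial in $d\log(n\Delta)$, in time exponential in $d$. Bitansky et al. (2025) simulate central mechanisms in the shuffled model with statistical security, which introduces a positive $\delta$.

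Sampling coordinates to save communication in the shuffled model is due to Chen et al. (2023); see also Asi et al. (2024). For $\delta>0$, applying their method to random features gives our communication bound up to logarithmic factors. Our main contributions are the pure DP protocol and the lower bound.

We use divisible noise as in Ghazi et al. (2020). From Ghazi et al. (2023) we take the idea of padding each input and omitting it with small probability. Our Claim A.4 is a continuous analog of their Lemma 10. Related routes to pure DP in the central model include mixing with a reference distribution (Lin et al., 2025; Chen et al., 2026) and Laplace smoothing of the input (Zou, 2026).

Part (i) of our lower bound is a standard packing and group privacy argument (cf. Hardt & Talwar, 2010; Steinke & Ullman, 2016). Part (ii) uses the normalized exponential of a Gaussian field, familiar from multiplicative chaos (Kahane, 1985).

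## 3 Density Estimation with Pure Shuffled DP

Section 3.1 explains the design of the protocol. Section 3.2 states its guarantees, and Section 3.3 shows that its accuracy is optimal.

### 3.1 Design Considerations

**Sampling.** Each user sends a Poisson number of biased bits, each about a randomly chosen feature. The law of the shuffled messages then depends only on the sum of the users' feature vectors. The sampling noise behaves like Gaussian noise, which hides a user on typical transcripts.

**Atypical transcripts.** Pure DP must also hold on rare transcripts that point strongly toward one input. We therefore let users occasionally simulate a *phantom*: a fictitious input with an exponentially distributed weight. Such a transcript is then better explained by a phantom than by one real user. Transcripts with unusually few messages are explained by the user having dropped out.

**Unbounded domains.** Phantoms must be able to imitate every input, while their total rate stays finite. We fold $\mathbb R^d$ onto a random torus and place phantoms on nested grids. There may be about $1/\alpha$ phantoms, but each has mean squared influence only $O(\alpha)$ on a given query. This keeps $\log n$ out of the error.

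### 3.2 Shuffled DP KDE from Poisson Messages

**Definition 3.1** (Wagner, 2025). A protocol that releases a function $\widetilde K$ has *supRMSE* at most $\alpha$ if $\mathbb E[(\widetilde K(y)-KDE_X(y))^2]\le\alpha^2$ for every dataset $X$ and every $y\in\mathbb R^d$.

Phantoms are drawn from the following structure.

**Definition 3.2.** A *dictionary* is a countable family of vectors $v\in[-1,1]^m$ with weights $h_v\ge1$, such that $\Lambda=\sum_ve^{-h_v}$ is finite. A vector $u$ has *cost at most $H$* if $u=\sum_vc_vv$ with $\sum_v|c_v|\le1$ and $\sum_v|c_v|h_v\le H$.

Gamma and exponential distributions below are parameterized by their rate $\lambda$.

> **Algorithm 1: Shuffled DP KDE protocol from Poisson messages**
>
> **Global initialization** (public). Maps $f:\mathbb R^d\to[-1,1]^m$ and $g:\mathbb R^d\to\mathbb R^m$, a dictionary, and parameters $\kappa,\lambda,A,s,q$.
>
> **Subroutine** $\mathrm{Send}(T,V)$. Send $\mathrm{Poisson}(\kappa T)$ independent messages $(j,b)$, where $j$ is uniform in $[m]$ and $b\in\{\pm1\}$ has mean $V_j/T$.
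>
> **Randomizer**, on input $x$:
> 1. With probability $1-q$, run $\mathrm{Send}(s,f(x))$.
> 2. Draw $W'\sim\mathrm{Gamma}((A+1)/n,\lambda)$ and run $\mathrm{Send}(W',0)$.
> 3. Repeat $\mathrm{Poisson}(2\Lambda/n)$ times: draw $v$ with probability $e^{-h_v}/\Lambda$, a uniform sign $\sigma$, and $E\sim\mathrm{Exp}(\lambda)$; run $\mathrm{Send}(2E,\sigma Ev)$.
>
> **Analyzer.** For each $j$, publish the sum $\widetilde F_j$ of the bits received with index $j$.
>
> **KDE query**, on input $y$. Return $\widetilde K(y)=\frac1{\kappa n}\sum_j\widetilde F_j\,g(y)_j$.

Each message is one bit with a feature index, so the bit-width is $1$, as in Wagner (2025). To state the communication bounds, put
$$s_0=1+\frac{\ln n}{\varepsilon},\qquad s_\delta=1+\frac{\ln(2/\delta)}{\varepsilon n}\quad\text{for }0<\delta<1.$$

**Theorem 3.3.** *There is a constant $C$ with the following property. Let $\mathbf k$ be $\beta$-approximate $(Q,R,S)$-LSQable, $\varepsilon>0$ and $\alpha\in(0,1)$. Suppose that either*

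- *(a) $\delta=0$ and $\alpha\ge C/\sqrt{\varepsilon n}$, or*
- *(b) $\delta\in(0,1)$ and $\alpha\ge C\sqrt{\varepsilon+\ln(2/\delta)}/(\varepsilon n)$.*

*Then there is an $(\varepsilon,\delta)$-DP shuffled KDE protocol with supRMSE at most $\beta+R^2S\alpha$. Each user sends $O(s_\delta^2/(n\alpha^2))$ messages in expectation, of $O(\log(2/\alpha))$ bits each.*

For comparison, Theorem 3.2 of Wagner (2025) has each user join $\Omega(Q/\alpha^2)$ summation protocols at this accuracy. With an optimal summation protocol, its privacy error scales as $R^2S^{3/2}$ rather than $R^2S$. Theorem 3.3 is proved in Appendix A.2.

A dictionary adapted to the Gaussian kernel gives our main result, proved in Appendix A.3.

**Theorem 3.4** (shuffled DP Gaussian KDE). *There is a constant $C$ with the following property. Let $n,d\ge1$, $\varepsilon>0$ and $\alpha\in(0,1)$. Suppose that either*

- *(a) $\delta=0$ and $\alpha\ge C\sqrt{\min\{d\ln(2d),\varepsilon n\}}/(\varepsilon n)$, or*
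- *(b) $\delta\in(0,1)$ and $\alpha\ge C\sqrt{\varepsilon+\ln(2/\delta)}/(\varepsilon n)$.*

*Then there is an $(\varepsilon,\delta)$-DP shuffled protocol for Gaussian KDE on $\mathbb R^d$ with supRMSE at most $\alpha$. Each user sends $O(s_\delta^2/(n\alpha^2))$ messages in expectation, of $O(\log(2/\alpha))$ bits each.*

*After a public initialization taking time $O(d^3+d^2/\alpha^2)$, the expected user time is $O(d+ds_\delta^2/(n\alpha^2))$, the expected analyzer time is $O(s_\delta^2/\alpha^2)$, and the query time is $O(d/\alpha^2)$.*

### 3.3 Optimality of the Accuracy

Every shuffled protocol is also a central mechanism, so the next theorem applies to both models. It is proved in Appendix A.4.

**Theorem 3.5.** *There is a constant $c>0$ with the following property. Let $1/n\le\varepsilon\le1$ and $0\le\delta\le c\varepsilon$. Put $L=\ln(\varepsilon/\delta)$, with $L=\infty$ if $\delta=0$. If a central $(\varepsilon,\delta)$-DP mechanism for Gaussian KDE on $\mathbb R^d$ has supRMSE at most $\alpha$, then:*

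- *(i) $\alpha\ge c\sqrt{\min\{d,L,\varepsilon n\}}/(\varepsilon n)$;*
- *(ii) if $\varepsilon n\ge d^{2d}$, then $\alpha\ge c\sqrt{\min\{d\ln(2d),L\}}/(\varepsilon n)$.*

If $\delta\le\varepsilon^2$ then $L\ge\frac12\ln(1/\delta)$. Also, releasing the zero function has error at most $1$. Theorems 3.4 and 3.5 therefore give the following.

**Corollary 3.6.** *Let $1/n\le\varepsilon\le1$ and $0\le\delta\le c\varepsilon^2$, and set*
$$\alpha^*=\frac{\sqrt{\min\{d\ln(2d),\ \ln(1/\delta),\ \varepsilon n\}}}{\varepsilon n}.$$
*In both the central and shuffled models, the optimal supRMSE for Gaussian KDE is $O(\alpha^*)$ and $\Omega(\alpha^*/\sqrt{\ln(2d)})$. It is $\Theta(\alpha^*)$ if $\varepsilon n\ge d^{2d}$ or if $\min\{\ln(1/\delta),\varepsilon n\}\le d$.*

## 4 Conclusion

Pure shuffled DP allows Gaussian KDE at the rate $1/(\varepsilon n)$ in polynomial time, and the optimal coefficient for large $n$ is $\Theta(\sqrt{d\log(2d)})$. A gap of at most $O(\sqrt{\log(2d)})$ remains for $d<\varepsilon n<d^{2d}$. We have not improved the query time, and it would be useful to combine our dictionary with the fast features of Mahabadi et al. (2026). Our communication bounds hold in expectation, and we have not optimized constants or evaluated the protocol empirically.

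## A Proofs

### A.1 Analysis of Algorithm 1

For $u,u'\in\mathbb R^m$, write $\langle u,u'\rangle=\frac1m\sum_ju_ju_j'$. Let $H\ge1$ and $\sqrt H/(\varepsilon n)\le\alpha<1$, and set $\lambda=\varepsilon/64$. We run the algorithm in one of two modes.

- **Pure mode.** Every $f(x)$ has cost at most $H$, and $H,\Lambda\le\varepsilon n$. Set $t=76+2\lambda^{-1}\ln n$, $s=t+3$ and $q=\alpha^2$.
- **Approximate mode.** The dictionary is empty and $H=\varepsilon+\ln(16/\delta)$. Set $t=12+H/\lambda$, $s=3+H/(\varepsilon n)$ and $q=0$.

In both modes $s=O(s_\delta)$, and we set
$$\kappa=\frac{s}{n\alpha^2},\qquad A=54H\Big(1+\frac\kappa\lambda\Big)+4\lambda t.$$

**Proposition A.1.** *Fix $f$, $g$ and the dictionary. Algorithm 1 is $(\varepsilon,0)$-DP in pure mode and $(\varepsilon,\delta)$-DP in approximate mode. Each user sends $O(s^2/(n\alpha^2))$ messages in expectation. For every $y$,*
$$\mathbb E\Big(\widetilde K(y)-\frac1n\sum_i\langle f(x_i),g(y)\rangle\Big)^2\le O(\alpha^2)\Big(\langle g(y),g(y)\rangle+\sum_ve^{-h_v}\langle v,g(y)\rangle^2\Big).\tag{2}$$

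We first write down the probability of a transcript. We then show that adding a user cannot increase it by much, and use dropouts for the reverse comparison.

#### A.1.1 The Probability of a Transcript

All arguments of Send lie in the convex cone $\mathcal C=\{(T,V):\|V\|_\infty\le T/2\}$. In $\mathrm{Send}(T,V)$, the counts of the messages $(j,b)$ are independent Poisson variables with means $\kappa(T+bV_j)/(2m)$. Given their arguments, all calls together are thus distributed as a single call on the sum of the arguments.

Steps 2 and 3 of all users contribute
$$Z=(W,0)+\sum_{v,\sigma}G_{v,\sigma}\cdot(2,\sigma v)$$
to this sum. Here $W$ has density $\gamma(w)\propto w^Ae^{-\lambda w}$ on $w>0$. Each $G_{v,\sigma}$ is a sum of $\mathrm{Poisson}(e^{-h_v})$ independent $\mathrm{Exp}(\lambda)$ jumps. All these variables are independent.

The analyzer's view is a random ordering of a multiset. Fix such a multiset $\{(j_\ell,b_\ell)\}_{\ell=1}^N$. Its probability under $\mathrm{Send}(T,V)$ is
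$$F(T,V)=c_F\,e^{-\kappa T}\prod_{\ell=1}^N(T+b_\ell V_{j_\ell}),$$
where $c_F>0$ does not depend on $(T,V)$. On $\mathcal C$, every factor of the product lies in $[T/2,3T/2]$. The formula defines a smooth function on $\mathbb R^{1+m}$. It and its derivatives are bounded within any fixed distance of $\mathcal C$, which justifies differentiating under expectations below. Define
$$\Phi(z)=\mathbb E[F(z+Z)],\qquad\Psi(z)=\mathbb E\Big[\frac AW F(z+Z)\Big].$$

**Claim A.2.** *Let $z\in\mathcal C$, and let $T$ be the first coordinate of $z+Z$. Then*
$$\partial_T\Phi(z)=\lambda\Phi(z)-\Psi(z),\qquad\mathbb E\Big[\frac N{T^2}F(z+Z)\Big]\le\frac{3(\kappa+\lambda)}{2A}\Psi(z).$$

*Proof.* The identity is integration by parts in $W$, using $\gamma'/\gamma=A/w-\lambda$. Boundary terms vanish because $A>1$. In the same way,
$$\mathbb E\Big[\frac AW\partial_TF\Big]=\mathbb E\Big[\frac AW\Big(\lambda-\frac{A-1}W\Big)F\Big]\le\lambda\Psi.$$
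The product formula gives $\frac NTF\le\frac32(\partial_TF+\kappa F)$. Since $T\ge W$, we get $\frac N{T^2}F\le\frac3{2W}(\partial_TF+\kappa F)$. Take expectations. ∎

#### A.1.2 The Effect of Phantoms

**Claim A.3.** *If $z\in\mathcal C$ and $u$ has cost at most $H$, then $\Phi(z+(3,\pm u))\le e^{11\lambda}\Phi(z)$.*

*Proof.* Fix $v$ and $\sigma$, and write $w=(2,\sigma v)$, $h=h_v$ and $G=G_{v,\sigma}$. Condition on all the other noise variables. Let $z'=z+Z-Gw$, with first coordinate $T'>0$, and let $\psi(a)=F(z'+aw)$ for $a\ge0$. Each linear factor of $\psi$ is at least $T'/2$ and has slope in $[1,3]$. Hence $(\ln\psi)''\ge-\rho$, where $\rho=36N/T'^2$.

We first show that, for $E\sim\mathrm{Exp}(\lambda)$,
$$\psi'(0)\le\Big(10\lambda+\frac{\rho h}\lambda\Big)\psi(0)+\lambda e^{-h}\,\mathbb E\psi(E).\tag{3}$$
Write $\psi'(0)=\eta\lambda\psi(0)$. We may assume $\eta\lambda>10\lambda+\rho h/\lambda$. For $0\le a\le h/\lambda$, Taylor's theorem gives
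$$\ln\frac{e^{-\lambda a}\psi(a)}{\psi(0)}\ge a\Big(\eta\lambda-\lambda-\frac{\rho h}{2\lambda}\Big)\ge\frac{\eta\lambda a}2.$$
Integrating over this range yields $\mathbb E\psi(E)\ge\frac2\eta(e^{\eta h/2}-1)\psi(0)$. Since $\eta\ge10$ and $h\ge1$,
$$e^{-h}(e^{\eta h/2}-1)\ge e^{\eta/2-1}-1\ge\eta^2/2.$$
So the last term of (3) alone is at least $\psi'(0)$, which proves (3).

Now average over $G$. Let $p_0=\Pr[G=0]$, so that $G$ has exactly one jump with probability $p_0e^{-h}$. For every $a\ge0$,
$$\mathbb E\psi'(a+E)=\lambda\big(\mathbb E\psi(a+E)-\psi(a)\big)\le\lambda\,\mathbb E\psi(a+E).$$
Use this when $G$ has at least one jump, and (3) when it has none. The result is
$$\mathbb E\psi'(G)\le\Big(10\lambda+\frac{\rho h}\lambda\Big)p_0\psi(0)+2\lambda\,\mathbb E[\psi(G)\mathbf 1_{G>0}].$$
On the event $G=0$ we have $T'=T$. Removing the conditioning, and using Claim A.2 and the choice of $A$,
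$$\partial_w\Phi\le10\lambda\Phi+\frac{36h}\lambda\mathbb E\Big[\frac N{T^2}F\Big]\le10\lambda\Phi+\frac hH\Psi.$$

Subtract $2\partial_T\Phi=2\lambda\Phi-2\Psi$. Since both signs $\sigma$ are allowed,
$$|\partial_{(0,v)}\Phi|\le8\lambda\Phi+(2+h_v/H)\Psi.$$
Derivatives are linear in the direction, so Definition 3.2 gives $|\partial_{(0,u)}\Phi|\le8\lambda\Phi+3\Psi$. Adding $3\partial_T\Phi$ cancels $\Psi$ and leaves $\partial_{(3,\pm u)}\Phi\le11\lambda\Phi$ throughout $\mathcal C$. Integrate along the segment from $z$ to $z+(3,\pm u)$, which lies in $\mathcal C$. ∎

#### A.1.3 The Reverse Comparison

Extend $\gamma$ by zero to $w\le0$.

**Claim A.4.** *For every real $w$, $\ \gamma(w)\le e^{42\lambda}\gamma(w-6)+e^{-\lambda t}\gamma(w+t)$.*

*Proof.* Let $w_0=A/(4\lambda)$, so that $w_0\ge t\ge12$. If $w\ge w_0$, then
$$\frac{\gamma(w-6)}{\gamma(w)}=e^{6\lambda}(1-6/w)^A\ge e^{6\lambda-12A/w}\ge e^{-42\lambda}.$$
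If $0<w<w_0$, then $(\ln\gamma)'\ge\lambda$ on $[w,w+t]\subset(0,2w_0]$, so $\gamma(w+t)\ge e^{\lambda t}\gamma(w)$. ∎

#### A.1.4 Finishing the Proof of Proposition A.1

**Privacy.** Let one user's feature vector change from $u$ to $u'$, both of cost at most $H$. Condition on the other users' dropout decisions, and let $z\in\mathcal C$ be their total argument in Step 1. Put
$$\phi(a,u)=\Phi(z+(a,u)),\qquad\Theta(w)=\mathbb E[F(z+Z)\mid W=w].$$
For $a\ge0$ we have $\phi(a,0)=\int_0^\infty\gamma(w-a)\Theta(w)\,dw$. Claim A.3 gives
$$\phi(s,u)\le e^{11\lambda}\phi(s-3,0),\qquad\phi(s+3,0)\le e^{11\lambda}\phi(s,u').$$
Connect these two inequalities by Claim A.4. As $64\lambda=\varepsilon$, we obtain
$$\phi(s,u)\le e^\varepsilon\phi(s,u')+e^{-\lambda(t-11)}\int_0^\infty\gamma(w-s+3+t)\Theta(w)\,dw.\tag{4}$$

In pure mode the integral equals $\phi(0,0)$. Its coefficient satisfies
$$e^{-\lambda(t-11)}\le\frac{e^{-\varepsilon}}{n^2}\le\frac1{\varepsilon n^2}\le\varepsilon\alpha^2\le(e^\varepsilon-1)q.$$
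Therefore
$$(1-q)\phi(s,u)+q\phi(0,0)\le e^\varepsilon\big[(1-q)\phi(s,u')+q\phi(0,0)\big].$$
This is the pure DP inequality for our arbitrary multiset.

In approximate mode, consider an auxiliary protocol with the same parameters and the dictionary $\{u,u'\}$, both weights being $H$. Inequality (4) applies to it. Sum (4) over the multisets in an event. For each $w$ the values $\Theta(w)$ sum to at most $1$, so the additive term is at most $e^{-H}$. The auxiliary protocol differs from the real one only if a phantom is drawn, which has probability at most $4e^{-H}$. The real protocol thus satisfies the DP inequality with additive term $(5+4e^\varepsilon)e^{-H}\le\delta$.

**Communication.** Let $(T,V)$ be the total argument of Send. Then
$$\mathbb ET\le ns+\frac{A+1}\lambda+\frac{4\Lambda}\lambda=O(ns),$$
because $H\kappa/\varepsilon^2$, $H/\varepsilon$, $\Lambda/\varepsilon$ and $t$ are all $O(ns)$. Each user sends $\kappa\,\mathbb ET/n=O(s^2/(n\alpha^2))$ messages in expectation.

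**Accuracy.** Abbreviate $g(y)$ to $g$. There are three sources of error.

- Given $(T,V)$, the estimate has mean $\langle V,g\rangle/n$ and variance $T\langle g,g\rangle/(\kappa n^2)$. The expected variance is $O(\alpha^2)\langle g,g\rangle$.
- If $D$ users drop out, the mean changes by at most $(D/n)\langle g,g\rangle^{1/2}$. Here $\mathbb E(D/n)^2\le q\le\alpha^2$.
- The phantoms add a centered compound Poisson variable to the mean. Its variance is $\frac4{\lambda^2n^2}\sum_ve^{-h_v}\langle v,g\rangle^2$, and $1/(\lambda n)=O(\alpha)$.

Together these give (2). ∎

### A.2 Proof of Theorem 3.3

We first make the features scalar by standard Gaussian sign rounding. Draw an LSQ pair $(f^\circ,g^\circ)$ and an independent $\zeta\sim N(0,I_Q)$, and set
$$\bar f(x)=\frac{\|f^\circ(x)\|_2}{R\sqrt S}\,\mathrm{sign}(\zeta^Tf^\circ(x)),\qquad\bar g(y)=R\sqrt{\pi S/2}\;\zeta^Tg^\circ(y).$$
Then $|\bar f|\le1$ and $\mathbb E\bar g(y)^2\le\frac\pi2R^4S^2$. For $a\ne0$ we have $\mathbb E[\mathrm{sign}(\zeta^Ta)\zeta]=\sqrt{2/\pi}\,a/\|a\|_2$. Hence $\mathbb E[\bar f(x)\bar g(y)]=\mathbb E[f^\circ(x)^Tg^\circ(y)]$.

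Let $f,g$ consist of $m=\lceil\alpha^{-2}\rceil$ independent copies of $\bar f,\bar g$. As an estimate of $KDE_X(y)$, the quantity $\frac1n\sum_i\langle f(x_i),g(y)\rangle$ has bias at most $\beta$ and variance $O(R^4S^2\alpha^2)$.

In case (b), use approximate mode. In case (a), use pure mode with the dictionary $\{\pm1\}^m$ and $h_v=H=m$. Every $f(x)$ is a convex combination of dictionary vectors, and $\Lambda=(2/e)^m\le1$. Since $\alpha^2\ge2/(\varepsilon n)$, we have $m\le\varepsilon n$ and $\sqrt m/(\varepsilon n)\le\alpha$, as required. The sum over $v$ in (2) is at most $\langle g(y),g(y)\rangle$.

In both cases, Proposition A.1 gives privacy, the communication bound, and supRMSE $\beta+O(R^2S\alpha)$. Rescaling $\alpha$ by a constant finishes the proof. ∎

### A.3 Proof of Theorem 3.4

Let $C_1$ be the constant in Theorem 3.3. With random Fourier features, that theorem covers case (b), and also case (a) when $\alpha\ge2C_1/\sqrt{\varepsilon n}$. In what remains of case (a), taking $C\ge2C_1$, we have
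$$C^2d\ln(2d)\le(\alpha\varepsilon n)^2\le4C_1^2\varepsilon n.$$
Set $h=d\ln(17d^{3/2})$ and $H=2h$. For $C$ large enough, $H\le\varepsilon n$ and $\alpha\ge\sqrt H/(\varepsilon n)$. Both conditions survive the constant rescalings of $\varepsilon$ and $\alpha$ made at the end.

#### A.3.1 Folding onto a Random Torus

Publicly draw a Haar-random orthogonal matrix $U$. Independently draw $P$ with $\ln(P/P_0)$ uniform in $[0,1]$, where $P_0=3\sqrt d\,\alpha^{-1/d}$. Define
$$\theta(z)=\sum_{a\in\mathbb Z^d}e^{-\|z+Pa\|_2^2},\qquad B=\frac1n\sum_i\theta(Ux_i-Uy)-KDE_X(y).$$

**Claim A.5.** *For every $X$ and $y$, we have $B\ge0$ and $\mathbb EB\le\alpha$.*

*Proof.* The term $a=0$ of $\theta(Ux-Uy)$ is $\mathbf k(x,y)$. The other terms are $e^{-\|x-y+PU^Ta\|_2^2}$.

Let $\nu_d\ge(2/\sqrt d)^d$ be the volume of the unit ball. For $a\neq0$, the point $PU^Ta$ has density $1/(d\nu_d\|w\|_2^d)$ on the shell $P_0\|a\|_2\le\|w\|_2\le eP_0\|a\|_2$. For every $r$, at most $(3r)^d$ nonzero integer vectors have norm at most $r$. So at every $w$ these densities sum to at most $(3\sqrt d/(2P_0))^d=2^{-d}\alpha$. The Gaussian kernel integrates to $\pi^{d/2}\le2^d$, and the claim follows. ∎

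#### A.3.2 Lipschitz Features

Let $\omega\in\frac{2\pi}P\mathbb Z^d$ have probability proportional to $e^{-\|\omega\|_2^2/4}$. Poisson summation gives $\theta(z)=\theta(0)\,\mathbb E\cos(\omega^Tz)$. Consequently,
$$0\le\theta(z)\le\theta(0)\le(1+4/P^2)^d\le2,\qquad\mathbb E\|\omega\|_2^2=-\frac{\Delta\theta(0)}{\theta(0)}\le2d.$$
The last step uses the Laplacian bound $-\Delta e^{-\|z\|_2^2}\le2d\,e^{-\|z\|_2^2}$.

Draw $m=\lceil\alpha^{-2}\rceil$ independent copies $\omega_j$ and uniform phases $\varphi_j\in[0,2\pi)$. With $w_j=1+\|\omega_j\|_2/\sqrt d$, define
$$\bar f(z)_j=\frac{\cos(\omega_j^Tz+\varphi_j)}{2w_j},\qquad\bar g(z)_j=4\theta(0)\,w_j\cos(\omega_j^Tz+\varphi_j).$$
The protocol uses $f(x)=\bar f(Ux)$ and $g(y)=\bar g(Uy)$. Given $P$,
$$\mathbb E[\bar f(z)_j\bar g(z')_j]=\theta(z-z'),\qquad|\bar f(z)_j\bar g(z')_j|\le4,\qquad\mathbb E\bar g(z)_j^2=O(1).\tag{5}$$
For every draw, $\bar f$ is $P$-periodic in each coordinate and satisfies
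$$\|\bar f(z)-\bar f(z')\|_\infty\le\tfrac d2\|z-z'\|_\infty.\tag{6}$$

#### A.3.3 The Dictionary

Let $J=\lceil Pd\rceil$. For $\ell\ge0$, let $\Gamma_\ell$ be the grid of spacing $P/(J2^\ell)\le2^{-\ell}/d$ in $[0,P)^d$. Write $z_\ell$ for $z$ reduced modulo $P$ and rounded down to $\Gamma_\ell$. For each $\ell$ and $p\in\Gamma_\ell$, the dictionary contains the following vector, with weight $(\ell+1)h$:
$$v_{0,p}=2\bar f(p),\qquad v_{\ell,p}=2^{\ell+1}\big(\bar f(p)-\bar f(p_{\ell-1})\big)\quad(\ell\ge1).$$
These vectors lie in $[-1,1]^m$ by (6).

**Claim A.6.** *Every $f(x)$ has cost at most $H$, and $\Lambda\le2/\alpha\le\varepsilon n$. For every $y$, $\ \mathbb E\sum_ve^{-h_v}\langle v,g(y)\rangle^2=O(1)$.*

*Proof.* Telescoping gives $\bar f(z)=\sum_{\ell\ge0}2^{-\ell-1}v_{\ell,z_\ell}$. The coefficients sum to $1$, and $\sum_\ell2^{-\ell-1}(\ell+1)h=H$.

Since $J\le2eP_0d\le17d^{3/2}\alpha^{-1/d}$, we have $|\Gamma_\ell|\le2^{\ell d}e^h/\alpha$. Also $e^h\ge8\cdot2^d$, so
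$$4^\ell\,|\Gamma_\ell|\,e^{-(\ell+1)h}\le2^{-\ell}/\alpha.\tag{7}$$
Thus $\Lambda\le2/\alpha$, which is at most $\varepsilon n$ because $H\ge4$.

Fix $P$ and $U$. By (5), $\mathbb E\langle\bar f(p),g(y)\rangle^2\le2\theta(p-Uy)+16/m$. For any spacing $\eta\le1$ and real $b$, we have $\eta\sum_{a\in\eta\mathbb Z}e^{-(a-b)^2}\le\sqrt\pi+1\le3$. Multiplying over coordinates, the average of $\theta(p-Uy)$ over $p\in\Gamma_\ell$ is at most $(3/P)^d\le\alpha$.

If $p$ is uniform in $\Gamma_\ell$, then $p_{\ell-1}$ is uniform in $\Gamma_{\ell-1}$. So the average of $\mathbb E\langle v_{\ell,p},g(y)\rangle^2$ over $p\in\Gamma_\ell$ is $O(4^\ell\alpha)$. Sum over $\ell$ using (7). ∎

#### A.3.4 Finishing the Proof of Theorem 3.4

**Accuracy.** By Proposition A.1, Claim A.6 and (5), pure mode returns $KDE_X(y)+B+\mathcal E$ with $\mathbb E\mathcal E^2=O(\alpha^2)$. Claim A.5 controls only the first moment of $B$. As in the count-min sketch (Cormode & Muthukrishnan, 2005), we therefore run three independent copies and answer each query by their minimum.

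The absolute error is at most $\min_iB_i+\max_i|\mathcal E_i|$. Markov's inequality and independence give $\Pr[\min_iB_i>u]\le(\alpha/u)^3$. Thus
$$\mathbb E\big(\min_iB_i\big)^2\le\alpha^2+\int_\alpha^\infty2u(\alpha/u)^3\,du=3\alpha^2.$$
The supRMSE is $O(\alpha)$, and we rescale $\alpha$ by a constant.

**Privacy.** Each copy runs with parameter $\varepsilon/3$ and tags its messages with its copy number. Basic composition gives pure $\varepsilon$-DP.

**Efficiency.** The initialization samples $U$ and publishes $\omega_j$, $U^T\omega_j$, $w_j$ and $\varphi_j$. One coordinate of $f(x)$, of $g(y)$ or of a dictionary vector then costs $O(d)$ time, and each message needs one coordinate. A phantom is specified by a geometrically distributed level and a uniform grid point, so it is sampled in expected time $O(d)$. Each user draws $O(1/(n\alpha))$ phantoms in expectation. The analyzer makes one pass over the messages, and a query evaluates $3m$ features.

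The same bounds hold in the cases taken from Theorem 3.3. There a feature costs $O(d)$ time, and sampling phantoms from the cube costs $O(m/n)$ expected time per user. ∎

### A.4 Proof of Theorem 3.5

#### A.4.1 Part (i)

Start with all records at the unit vector $e_1$, and move $\lfloor1/\varepsilon\rfloor$ of them to the origin. The KDE at the origin changes by at least $1/(4\varepsilon n)$. If $\alpha\le1/(32\varepsilon n)$, then by Chebyshev's inequality a threshold test distinguishes the two datasets with error at most $1/16$. Now (1) gives $15/16\le e(1/16+c)$, which is false for $c\le1/4$. So $\alpha>1/(32\varepsilon n)$.

In both parts of the theorem, we may therefore assume that the minimum under the square root exceeds any fixed constant.

Let $p=\lfloor\min\{d,L,\varepsilon n\}\rfloor$ and $r=\lfloor p/(16\varepsilon)\rfloor$. For $a\in\{\pm1\}^p$, let $X_a$ have $r$ records at $a/\sqrt p$ and the rest at the origin. On queries $b/\sqrt p$ with $b\in\{\pm1\}^p$, its KDE is a constant plus $\frac rne^{-2}\prod_je^{2a_jb_j/p}$. The Fourier coefficient of $b_j$ is $\eta a_j$, where
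$$\eta=\frac rne^{-2}\sinh(2/p)\cosh^{p-1}(2/p)\ge\frac1{120\,\varepsilon n}.$$

Let $\hat a$ consist of the signs of the corresponding coefficients of the released function. By Parseval's identity, its expected Hamming distance from $a$ is at most $\alpha^2/\eta^2$. If this is at most $p/8$, then the distance is at most $p/4$ with probability at least $1/2$.

On the all-origin dataset, with $a$ uniform, the same event has probability at most $e^{-p/8}$ by Hoeffding's inequality. Then (1) gives $1/2\le e^{p/16}(e^{-p/8}+e^{-p})$, which is false for large $p$. Hence $\alpha^2>\eta^2p/8$, proving (i).

#### A.4.2 Part (ii): The Kernel on a Product of Circles

The plan is to encode a Gaussian field in the dataset. Privacy forces its posterior mean to be small at almost every point. Accuracy forces the same posterior mean to be large at the peaks of the field.

Let $p=\lfloor d/2\rfloor$, $G=\mathbb Z_p^p$ and $N=p^p$. Embed $G$ in $\mathbb R^d$ by
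$$\iota(x)=\tfrac12\big(\cos(2\pi x_i/p),\ \sin(2\pi x_i/p)\big)_{i\le p}.$$
The kernel matrix on these points is
$$K_{xy}=\prod_{i=1}^p e^{-\frac12\left(1-\cos\frac{2\pi(x_i-y_i)}p\right)}=\sum_{\omega\in G}\mu(\omega)\,e^{2\pi\mathrm i\,\omega^T(x-y)/p}.$$
Here $\mu$ is the law at time $1$ of $p$ independent simple random walks on $\mathbb Z_p$, each starting at $0$ and jumping at rate $1/2$. Its $j$-fold convolution $\mu^{*j}$ is their law at time $j$. Let $\Omega$ be the set of $\omega\in G$ with at least $p/2$ zero coordinates.

**Claim A.7.** *We have $\mu(\Omega)\ge1/2$. There is a constant $c_0\in(0,1/4]$ such that, for large $p$ and all $\gamma^2\le c_0p\ln p$,*
$$\sum_{j\ge2}\frac{\gamma^{2j}}{j!}\mu^{*j}(\Omega)\le1.$$

*Proof.* One walk is at $0$ at time $j$ with probability
$$z_j=\frac1p\sum_{a\in\mathbb Z_p}e^{-\frac j2(1-\cos(2\pi a/p))}.$$
The probability of no jump gives $z_1\ge e^{-1/2}>1/2$, so $\mu(\Omega)\ge1/2$.

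The sequence $z_j$ is decreasing. As $p\to\infty$, $z_2$ tends to $e^{-1}\sum_{k\ge0}4^{-k}/(k!)^2<0.47$. The inequality $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ also gives $z_j\le1/p+1/\sqrt j$. By the Chernoff bound, there is thus a constant $c_1\in(0,1]$ such that, for large $p$ and all $j\ge2$,
$$\mu^{*j}(\Omega)\le\big(4z_j(1-z_j)\big)^{p/2}\le\min\{j,p^2\}^{-c_1p}.$$
Take $c_0=c_1/4$. The terms with $j\le\sqrt p$ sum to at most $\sqrt p\,(p\ln p)^{\sqrt p}2^{-c_1p}$. The others sum to at most $e^{\gamma^2}p^{-c_1p/2}\le p^{-c_1p/4}$. Both bounds tend to zero. ∎

#### A.4.3 A Random Dataset

Set
$$\gamma^2=c_0\min\{p\ln p,L\},\qquad\tau=e^{-\gamma^2},\qquad r=\lceil1/\varepsilon\rceil,\qquad\sigma=\gamma r/100.$$
We may assume that $\gamma$, and hence also $p$ and $\sigma$, exceeds any fixed constant. Suppose for contradiction that $\alpha n\le\sigma/100$. Refuting this proves (ii).

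For random functions on $G$, the inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_2,\|\cdot\|_4$ will average over both the randomness and a uniform point of $G$. Let $\Pi$ be the orthogonal projection onto the frequencies in $\Omega$. It is a real matrix because $\Omega=-\Omega$. Put $K_0=\Pi K$ and $\Sigma=K_0+\tau I$. The diagonal entries of $K_0$ all equal $v=\mu(\Omega)\in[1/2,1]$.

Draw independent $g_0\sim N(0,K_0)$ and $\zeta\sim N(0,I)$, and let
$$g=g_0+\sqrt\tau\,\zeta,\qquad\xi=\sigma\Sigma^{-1}g\sim N(0,\sigma^2\Sigma^{-1}).$$
Each $\xi_x$ has variance at most $\sigma^2/\tau$. We round $\xi$ to integers using the following result.

**Theorem** (Bansal et al., 2018). *Given vectors $a_1,\dots,a_N$ of Euclidean norm at most $1$ and $u\in[-1,1]^N$, there is a random $\chi\in\{\pm1\}^N$ such that $\sum_i(\chi_i-u_i)a_i$ is $O(1)$-subgaussian. In particular, its inner product with any unit vector has second moment $O(1)$.*

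Apply it to unit vectors with Gram matrix $K$, after rescaling $[-1,1]$ to $[0,1]$. For every value of the fractional part $\{\xi\}$, it shows that some $\chi\in\{0,1\}^G$ satisfies
$$\frac1N\sum_y\big(K(\chi-\{\xi\})\big)_y^2=O(1).$$
Choose the lexicographically first minimizer $\chi$ of the left side. Let $\tilde\xi=\lfloor\xi\rfloor+\chi$. Let $\bar\xi$ be $\tilde\xi$ clipped coordinatewise to $[-n_0,n_0]$, where $n_0=\lfloor n/(2N)\rfloor$.

The dataset $X(\xi)$ reserves $2n_0$ records for each $x\in G$, and the first $n_0+\bar\xi_x$ of them equal $\iota(x)$. All remaining records equal a fixed far point, whose kernel value with each point of $\iota(G)$ is at most $1/n$. Since $\chi$ depends only on $\{\xi\}$, the datasets $X(\xi)$ and $X(\xi+re_x)$ differ in at most $r$ records.

Let $\mathcal O\in\mathbb R^G$ be the function released on $X(\xi)$, restricted to $\iota(G)$. Define $Y=\mathbb E[g\mid\mathcal O]$.

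**Claim A.8** (accuracy). $\|Y-g_0\|_2\le1/5$.

*Proof.* We have $|\bar\xi_x-\tilde\xi_x|\le\tilde\xi_x^2/n_0$ and $(\mathbb E\tilde\xi_x^4)^{1/2}\le9\sigma^2/\tau$. The entries of $K$ lie in $[0,1]$, so
$$\|K(\bar\xi-\tilde\xi)\|_2\le\frac{9N\sigma^2}{\tau n_0}\le\frac\sigma{100}.$$
For the last step, use $\gamma/\tau\le e^{2\gamma^2}\le\sqrt N$, $r\le2/\varepsilon$ and $\varepsilon n\ge d^{2d}\ge N^4$, with $N$ large.

The estimator $\hat g=\sigma^{-1}\Pi(n\mathcal O-n_0K\mathbf 1)$ therefore satisfies
$$\|\hat g-\sigma^{-1}K_0\xi\|_2\le\frac{\alpha n+O(1)}\sigma+\frac1{100}\le\frac1{20}.$$
Also $\sigma^{-1}K_0\xi=g-\tau\xi/\sigma$, and $\|\tau\xi/\sigma\|_2\le\sqrt\tau$. The posterior mean minimizes the mean squared error among functions of $\mathcal O$. Hence
$$\|Y-g_0\|_2\le\|\hat g-g\|_2+\sqrt\tau\le\tfrac1{20}+2\sqrt\tau\le\tfrac15.\qquad∎$$

**Claim A.9** (privacy). *For every $x\in G$, $\ \Pr[Y(x)>\gamma/20]\le e^{-L}$.*

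*Proof.* Let $\mathcal T$ be the set of outputs on which $Y(x)>\gamma/20$, and let $\pi_x$ be its probability. Put $b=r/\sigma=100/\gamma\le1$. The law of $\xi+re_x$ has density $\exp(bg(x)-b^2\Sigma_{xx}/2)$ with respect to the law of $\xi$, and $\Sigma_{xx}\le2$.

By the conditional Jensen inequality, the output on $X(\xi+re_x)$ lies in $\mathcal T$ with probability
$$\mathbb E\big[\mathbf 1_{\mathcal T}(\mathcal O)\,e^{bg(x)-b^2\Sigma_{xx}/2}\big]\ge\mathbb E\big[\mathbf 1_{\mathcal T}(\mathcal O)\,e^{bY(x)-1}\big]\ge e^4\pi_x.$$
By (1) and $r\varepsilon\le2$, this probability is at most $e^2(\pi_x+e^{-L})$. Rearranging proves the claim. ∎

#### A.4.4 Finishing the Proof of Theorem 3.5

Define a positive random function $M$ and a remainder $D$ by
$$M(x)=e^{\gamma g_0(x)-\gamma^2v/2}=1+\gamma g_0(x)+D(x).$$
We bound $\langle Y,M\rangle$ from both sides.

**From above.** We have $\mathbb EM(x)=1$, $\|M\|_4\le e^{3\gamma^2/2}$ and $\|Y\|_4\le\|g\|_4\le2$. Claim A.9, Hölder's inequality and $\gamma^2\le L/4$ give
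$$\langle Y,M\rangle\le\frac\gamma{20}+2e^{3\gamma^2/2}e^{-L/2}\le\frac\gamma{20}+2.\tag{8}$$

**From below.** The Gaussian moment generating function gives
$$\mathbb E[D(x)D(y)]=\sum_{j\ge2}\frac{\gamma^{2j}}{j!}\big((K_0)_{xy}\big)^j.$$
In particular, $\|D\|_2^2\le e^{\gamma^2}=1/\tau$. This covariance is a function of $x-y$, and $\|\Pi D\|_2^2$ is the sum of its Fourier coefficients over $\Omega$. The coefficients of $((K_0)_{xy})^j$ are $(\mu\mathbf 1_\Omega)^{*j}\le\mu^{*j}$. So Claim A.7 gives $\|\Pi D\|_2\le1$.

Since $\Pi g_0=g_0$, we have $(I-\Pi)Y=\sqrt\tau\,\mathbb E[(I-\Pi)\zeta\mid\mathcal O]$, whose norm is at most $\sqrt\tau$. Thus
$$|\langle Y,D\rangle|\le\|Y\|_2\|\Pi D\|_2+\|(I-\Pi)Y\|_2\|D\|_2\le3.$$
Finally, $\langle Y,1\rangle=0$, and Claim A.8 gives $\langle Y,g_0\rangle\ge v-1/5\ge3/10$. Therefore
$$\langle Y,M\rangle\ge\frac{3\gamma}{10}-3.$$
This contradicts (8) for $\gamma>20$. We conclude that $\alpha>\sigma/(100n)\ge\gamma/(10^4\varepsilon n)$, which proves (ii). ∎
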